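# A Short Proof of the Guarantee for Robust Pareto Set Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit R-PSI, the median-based algorithm of Korkmaz, Ceyani, Bozgan and Tekin for Pareto set identification from contaminated bandit feedback. Their main theorem says that the returned arms are nearly optimal, that they cover the Pareto set, and that the sample complexity obeys a gap-dependent bound. We prove it with the same constants, for all three adversaries, in three short steps and without intermediate lemmas. The proof treats the identification rule as a directed graph on the undecided arms. Accuracy follows from one edge that cannot disappear, the sample bound from one inequality for the selected arm, and coverage from one extremal choice. We also make explicit a convention on which the original proof relies, namely that eliminated arms are no longer sampled, and we show that the gap-dependent bound is false without it.

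## 1 Introduction

In a multi-armed bandit, a learner gathers information about unknown distributions by choosing which one to sample next. When rewards are vectors, a natural target is the set of arms that no other arm dominates. Auer et al. (2016) give an elimination algorithm and gap-dependent bounds for this Pareto set identification (PSI) problem.

A separate line of work lets an adversary overwrite each observation with a fixed probability. Means cannot be estimated in this model. Altschuler et al. (2019) show that medians can, up to a bias that no amount of sampling removes, and they use this to identify a nearly best arm.

Korkmaz et al. (2022) combine the two settings. They introduce the R-PSI algorithm, and their Theorem 1 establishes its correctness and sample complexity. That theorem is the subject of this paper.

### 1.1 Contribution and Comparison with Related Works

The only earlier proof of the theorem that we know is the original one. It passes through six lemmas and two remarks, as summarized in Table 1. The later PSI analyses of Kone et al. (2023; 2025) concern other algorithms and uncontaminated rewards.

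**Table 1: Comparison with the original proof.** Both proofs assume the same good event.

| Claim | Korkmaz et al. (2022) | This paper |
|---|---|---|
| Accuracy | Lemmas 5–7, treating accepted and undecided Pareto arms separately | One persistent edge |
| Sample complexity | Lemmas 9–10 and Remarks 1 and 3, with a case analysis and balanced batch counts | One inequality for the selected arm |
| Coverage | Lemma 8, with two cases, two inductions and a maximal chain | One extremal choice |

Several ingredients come from earlier work. Keeping a dominating arm active as long as the arm it dominates is the purpose of the acceptance rule of Auer et al. (2016). This idea underlies Lemmas 6 and 10 of Korkmaz et al. (2022), and Kone et al. (2025, Section 4) state it explicitly as an invariant. Bounding the confidence radius of the selected arm from below is a standard device, used for PSI by Kone et al. (2023, Section 4). The transitivity behind our coverage argument is implicit in the original chain inductions.

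This paper contributes the following.

- We give a complete proof of the theorem in under a page (Appendix A.2). A single inequality serves both accuracy and sample complexity, and no chains or balanced batch counts are needed.
- We settle an ambiguity in the sampling rule, stating what holds under each of its three natural readings (Remark 1).

The theorem takes the good event as a hypothesis. To keep the paper self-contained, we also bound the probability of this event. Hoeffding's inequality, used only there, is the one result we quote.

### 1.2 Organization

Sections 2 and 3 fix the notation and the model, and Section 4 presents R-PSI in graph form. Section 5 states the results, and Section 6 concludes. The proofs are in the Appendix.

## 2 Notation

Let $[n]=\{1,\dots,n\}$. For $x,y\in\mathbb R^M$, we write $x\preceq y$ if $x^d\le y^d$ for every $d\in[M]$, and $x\prec y$ if in addition $x\ne y$. A scalar that is compared with or added to a vector stands for the corresponding constant vector. The left and right quantiles of a distribution function $F$ are
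$$Q_{L,F}(p)=\inf\{x:F(x)\ge p\},\qquad Q_{R,F}(p)=\inf\{x:F(x)>p\}.$$
The medians of $F$ are the points of $[Q_{L,F}(1/2),Q_{R,F}(1/2)]$. The empirical median of a sample is its middle value, or the average of its two middle values.

In a directed graph, a vertex is a *sink* if no edge leaves it. It is *isolated* if no edge leaves or enters it.

## 3 Problem Formulation

There are $K$ arms and $M$ objectives. The $n$th pull of arm $i$ produces, in objective $d$, a reward $Y^d_{i,n}\sim F_i^d$ and an indicator $B^d_{i,n}\sim\mathrm{Ber}(\epsilon)$, where $0\le\epsilon<1/2$. The learner sees the reward if the indicator is $0$, and a value chosen by the adversary otherwise.

Let $m_i^d$ be the midpoint of the set of medians of $F_i^d$, and let $m_i=(m_i^d)_{d\in[M]}$. The Pareto set is
$$P^*=\{i\in[K]:\text{there is no }j\text{ with }m_i\prec m_j\}.$$

### 3.1 Adversarial Contamination Models

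In every model, for fixed $i$ and $d$, the pairs $(Y^d_{i,n},B^d_{i,n})$ are independent across $n$.

*Oblivious adversary:* The two members of each pair are independent, and the contamination distributions are fixed in advance.

*Prescient adversary:* The two members of each pair are independent, but the substituted values may depend on all rewards and indicators, past and future.

*Malicious adversary:* The substituted values are again arbitrary, and each indicator may also be coupled with its reward.

Set $h=\epsilon/(2(1-\epsilon))$ in the first two models and $h=\epsilon$ in the third.

### 3.2 Unavoidable Bias

**Definition 1** (Altschuler et al., 2019). Let $\bar t\in(0,1/2)$, and let $R$ be positive and non-decreasing on $[0,\bar t]$. The class $C_{R,\bar t}$ consists of the distributions $F$ such that
$$m-R(t)\le Q_{L,F}(1/2-t)\quad\text{and}\quad Q_{R,F}(1/2+t)\le m+R(t)$$
for every median $m$ of $F$ and every $t\in[0,\bar t]$.

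Throughout, we assume $h<\bar t$. This means $\epsilon<2\bar t/(1+2\bar t)$ in the first two models and $\epsilon<\bar t$ in the third. (The original theorem is printed with weak inequalities, but at $h=\bar t$ the batch sizes of R-PSI are undefined.) The *unavoidable bias* is $D=R(h)$.

### 3.3 Suboptimality Gap and Pareto Accuracy

The gap of arm $i$ and its adjusted gap are
$$\Delta_i=\max_{j\in P^*}\max\Big\{0,\ \min_{d}\,(m_j^d-m_i^d)\Big\},\qquad \bar\Delta_i=\Delta_i-4D .$$

**Definition 2** (Korkmaz et al., 2022). Given $\alpha>0$, an algorithm is *Pareto accurate* if the set $P$ that it returns has two properties.

1. *Accuracy:* $\Delta_i\le 2D+\alpha$ for every $i\in P$.
2. *Coverage:* for every $p\in P^*$, some $j\in P$ satisfies $m_p-m_j\preceq 2D$.

## 4 The Robust Learning Algorithm

Fix $\alpha>0$ and $\delta\in(0,1)$. Let $\tilde\delta=\delta/2$ for oblivious and prescient adversaries and $\tilde\delta=\delta/3$ for malicious ones. Define
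$$\beta=(\bar t-h)^{-2},\qquad C=\frac{MK\pi^2}{6\tilde\delta},\qquad f(\tau)=2\beta\tau\log(C\tau^2).$$
R-PSI samples each arm in batches of sizes
$$n_1=\lceil f(1)\rceil,\qquad n_\tau=1+\lceil f(\tau)-f(\tau-1)\rceil\quad(\tau\ge2).$$
These are the original batch sizes, because
$$f(\tau)-f(\tau-1)=4\beta\tau\log\frac{\tau}{\tau-1}+2\beta\log\big(C(\tau-1)^2\big).$$
By telescoping,
$$f(\tau)\le n_1+\dots+n_\tau\le f(\tau)+2\tau. \tag{1}$$

At any point of the run, $\tau_i$ denotes the number of batches that arm $i$ has received, and $\hat m_i$ is the vector of empirical medians of its observations. Its *statistical bias* is $U_i=u(\tau_i)$, where
$$u(\tau)=R\big(h+1/\sqrt{\beta\tau}\big)-D .$$
The function $u$ is non-negative and non-increasing.

> **Algorithm 1: R-PSI.** Start with the undecided set $S=[K]$ and the accepted set $P=\emptyset$. Give every arm its first batch, and repeat the following steps.
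>
> **Elimination.** Remove from $S$, simultaneously, every arm $i$ for which some other arm $j\in S$ satisfies
> $$2D+U_i+U_j\prec \hat m_j-\hat m_i. \tag{2}$$
>
> **Identification.** For distinct $i,j\in S$, draw an edge $i\to j$ if
> $$\alpha-U_i-U_j\preceq \hat m_j-\hat m_i. \tag{3}$$
> If $U_k\le\alpha/4$ for all $k\in S$ (the *stopping test*), add the sinks to $P$ and return $P$. Otherwise, move the isolated vertices from $S$ to $P$, and return $P$ if $S$ is now empty.
>
> **Sampling.** Select an arm that maximizes $U_k$ over $k\in S\cup P$, breaking ties arbitrarily, and give it its next batch.

The sinks and the isolated vertices are exactly the sets $O_1$ and $O_2$ of the original pseudocode.

Korkmaz et al. (2022, Section 4) identify $S\cup P$ with $[K]$ and write the maximum in the sampling step over $[K]$. The two sets differ once an arm is eliminated. We use $S\cup P$, in agreement with their proof, which counts no pulls of an arm after its elimination. Remark 1 covers the other readings.

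## 5 Accuracy and Sample Complexity Analysis

### 5.1 Good Event

Let $E$ be the event that, throughout the run,
$$\|\hat m_i-m_i\|_\infty\le D+U_i\qquad\text{for all }i\in[K].$$

**Lemma 1.** *If every $F_i^d$ belongs to $C_{R,\bar t}$, then $\mathbb P(E)\ge1-\delta$.*

This is Lemma 4 of Korkmaz et al. (2022), and we prove it directly in Appendix A.1. It is not used in the proof of the theorem. Its role is to show that the conclusions hold with probability at least $1-\delta$.

### 5.2 Main Results

For $a>0$, let $\tau_{(a)}$ be the least positive integer $\tau$ with $u(\tau)\le a/5$, or $\infty$ if there is none. It is finite whenever $R$ is right-continuous at $h$.

**Theorem 1** (Korkmaz et al., 2022, Theorem 1). *Suppose that every $F_i^d$ belongs to $C_{R,\bar t}$ and that $E$ holds. For every $\alpha>0$ and each of the three adversaries, R-PSI is Pareto accurate, and its number $N$ of pulls satisfies*
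$$N\le\sum_{i:\,\Delta_i>4D+\alpha}2\tau_{(\bar\Delta_i)}\Big(\beta\log\big(C\tau_{(\bar\Delta_i)}^2\big)+1\Big)+\sum_{i:\,\Delta_i\le4D+\alpha}2\tau_{(\alpha)}\Big(\beta\log\big(C\tau_{(\alpha)}^2\big)+1\Big) \tag{4}$$
$$\le K\tau_{(\alpha)}\Big(2\beta\log\big(C\tau_{(\alpha)}^2\big)+2\Big). \tag{5}$$

The proof is in Appendix A.2.

**Remark 1.** Accuracy and coverage hold however the sampled arm is selected. The sample bounds depend on the set over which $U_k$ is maximized.

- (a) If this set is all of $[K]$, eliminated arms included, then the worst-case bound (5) still holds. The bound (4) holds for the pulls of arms not yet eliminated, but it can fail for the total.
- (b) If this set is $S$ alone, then both bounds hold with the final batch left out, but both can fail with it included.

The details are in Appendix A.3.

## 6 Conclusion

We have proved the guarantee for R-PSI directly from the graph defined by its identification rule. The proof uses the contamination model only through the event $E$. It therefore applies unchanged to any estimator whose error is bounded by a fixed bias plus a non-negative, non-increasing function of the number of batches.

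## A Appendix

### A.1 Proof of Lemma 1

We use the usual counting argument for empirical quantiles; compare Lemmas 7 and 8 of Altschuler et al. (2019). Hoeffding's inequality (1963) states that a sum $X$ of $n$ independent $[0,1]$-valued variables satisfies $\mathbb P(X\le\mathbb EX-nx)\le e^{-2nx^2}$ for every $x>0$.

Fix $i$, $d$ and $\tau$, and drop these indices. Put
$$n=n_1+\dots+n_\tau,\qquad s=1/\sqrt{\beta\tau},\qquad r=R(h+s)=D+u(\tau).$$
Since $h+s\le\bar t$, Definition 1 shows that each of the events $\{Y\le m+r\}$ and $\{Y\ge m-r\}$ has probability at least $1/2+h+s$.

Call a pull *good* if $B=0$ and $Y\le m+r$. In the first two models, a pull is good with probability at least
$$(1-\epsilon)(1/2+h+s)=1/2+(1-\epsilon)s.$$
In the third, the probability is at least $1/2+h+s-\epsilon=1/2+s$. Both values are at least $1/2+s/2$.

If more than half of the first $n$ pulls are good, then the empirical median is at most $m+r$, whatever the adversary substitutes. By Hoeffding's inequality and (1), this majority fails with probability at most $e^{-ns^2/2}\le1/(C\tau^2)$. The lower bound $m-r$ is symmetric. Summing over both sides and over all $i$, $d$ and $\tau$ gives
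$$\mathbb P(E^c)\le \frac{2MK}{C}\sum_{\tau\ge1}\frac1{\tau^2}=2\tilde\delta\le\delta.\qquad\square$$

### A.2 Proof of Theorem 1

On $E$, at all times and for all arms $i,j$,
$$\big\|(\hat m_j-\hat m_i)-(m_j-m_i)\big\|_\infty\le2D+U_i+U_j. \tag{6}$$
Hence (2) implies $m_i\prec m_j$, so no Pareto optimal arm is ever eliminated.

**Accuracy.** Let $\Delta_i>2D+\alpha$, and fix $j\in P^*$ with $\Delta_i\preceq m_j-m_i$. Then $j\neq i$, and by (6), at all times,
$$\Delta_i-2D-U_i-U_j\preceq\hat m_j-\hat m_i. \tag{7}$$
So the edge $i\to j$ is present whenever both arms are in $S$. Both start in $S$, and while $i$ remains there, $j$ can be neither eliminated nor isolated. Thus $j$ stays in $S$ as long as $i$ does. It follows that $i$ is never a sink, and so it never enters $P$.

**Sample complexity.** Put $a_i=\max\{\alpha,\bar\Delta_i\}$. We claim that whenever the sampling step selects arm $i$, its bias before the new batch satisfies
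$$U_i\ge a_i/4. \tag{8}$$
The stopping test has just failed, so some arm of $S\cup P$ has bias above $\alpha/4$. By maximality, $U_i>\alpha/4$, which proves (8) if $\bar\Delta_i\le\alpha$.

If $\bar\Delta_i>\alpha$, take $j$ as in the accuracy step. Since $i\notin P$, both $i$ and $j$ are in $S$, and therefore $U_j\le U_i$. Arm $i$ has just survived elimination, so some coordinate of $\hat m_j-\hat m_i$ is at most $2D+U_i+U_j$. In that coordinate, (7) gives $\bar\Delta_i\le2U_i+2U_j\le4U_i$. This proves (8).

Since $u$ is non-increasing, (8) forces $\tau_i<\tau_{(a_i)}$ at every selection of $i$. So arm $i$ receives at most $\tau_{(a_i)}$ batches in all, and (1) gives
$$N\le\sum_{i=1}^K\big(f(\tau_{(a_i)})+2\tau_{(a_i)}\big).$$
This is (4). The bound (5) follows because $\tau_{(a_i)}\le\tau_{(\alpha)}$ and $f$ is increasing.

**Coverage.** A returned arm covers itself, so suppose that $p\in P^*$ is not returned. Since $p$ is not eliminated, the run ends by the stopping test, with $p\in S$ and $p$ not a sink. All biases in $S$ are then at most $\alpha/4$. By (3), every coordinate of $\hat m$ increases by at least $\alpha/2$ along every edge of the final graph.

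Among the arms $j$ with $p\to j$, choose one with the largest first coordinate $\hat m_j^1$. An edge $j\to k$ would give $\alpha\preceq\hat m_k-\hat m_p$, hence $p\to k$, together with $\hat m_k^1>\hat m_j^1$. This contradicts the choice of $j$. So $j$ is a sink and is returned. Finally, (6) and the edge $p\to j$ give
$$m_p-m_j\preceq2D+2U_p+2U_j-\alpha\le2D.\qquad\square$$

### A.3 Details for Remark 1

The accuracy and coverage steps above never use the sampling rule.

In case (a), the argument for $U_i>\alpha/4$ applies to every selected arm, which gives the worst-case bound (5). The argument for (8) applies to every selected arm that has not been eliminated, which gives (4) for the pulls of such arms.

In case (b), the proof of (8) is unchanged provided that $U_i>\alpha/4$. If instead the selected arm has $U_i\le\alpha/4$, then so does every arm of $S$, and this batch is the last one.

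For the counterexamples, take $M=1$, $K=3$, any $\delta\in(0,1)$, and the malicious model with
$$\epsilon=\tfrac18,\qquad\bar t=\tfrac38,\qquad R(t)=1+4t,\qquad\alpha=3.6 .$$
Then $\beta=16$, $D=3/2$ and $u(\tau)=1/\sqrt\tau$, so $u(1)>\alpha/4$ and $\tau_{(\alpha)}=2$. Let the rewards be deterministic, and let the adversary leave their values unchanged. Then $\hat m_i=m_i$ and $E$ holds surely. Break ties in favor of the smallest index.

*Case (a).* Let $(m_1,m_2,m_3)=(-100,0,3)$. Arm 1 is eliminated at once, and $\tau_{(\bar\Delta_1)}=1$. Arms 2 and 3 are never eliminated, and the edge $2\to3$ persists. The sampling step therefore selects arms 1, 2 and 3 in turn before the run stops, so $N\ge3f(2)$. The bound (4) equals $f(1)+2f(2)+10$. This is smaller, because $f(2)-f(1)\ge64\log4>10$.

*Case (b).* Let $(m_1,m_2,m_3)=(0,3,1.3)$. No arm is ever eliminated, and the initial edges are $1\to2$ and $3\to2$. Both survive the second batch of arm 1. After the second batch of arm 2, only $1\to2$ remains, since $1.7<3.6-1-1/\sqrt2$. The stopping test fails because $U_3=1$. Arm 3 is then accepted as an isolated vertex, and arm 1 receives a third batch. Hence
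$$N\ge f(3)+f(2)+f(1)=3f(2)+64\log\tfrac{27}{16}>3f(2)+12,$$
and $3f(2)+12$ is the value of both (4) and (5). $\square$
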